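# Exact onset of phase separation and true chaos on rhythmogenic neuronal networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two limits of the Feldman Del Negro model of the preBötzinger complex, in which Bibireata, Slepukhin, and Levine found that identical neurons can separate into firing and quiescent groups. For smooth sigmoids on all-to-all networks, we determine exactly how large this separation can be over all network sizes, excitabilities, and initial conditions. It vanishes if and only if the width $g_C$ of the calcium sigmoid is at least an explicit value $g^*$. For the parameters of their simulations $g^*\approx2.88$, and stable separated states exist for every $g_C\le2.75$ on sufficiently large networks with a suitable, very large excitability. In the step function limit it was argued that true chaos is excluded because there are finitely many firing states. We construct a counterexample. A ring of 4831 identical excitatory step function neurons, with physiological parameters, has an attractor on which burst durations approximately follow a tent map, every trajectory is exponentially unstable, and the entropy is positive. These properties persist under small changes of the parameters.

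## I. Introduction

The preBötzinger complex is a small brainstem circuit whose collective bursts time inspiration in mammals [1]. Feldman and Del Negro [2] proposed that its rhythm emerges from interactions between the neurons. Schwab *et al.* [3] studied a firing-rate version of this proposal. Mutual excitation starts a burst, and dendritic calcium ends it by making the neurons insensitive to their input.

Bibireata, Slepukhin, and Levine [4] showed that this model depends strongly on the steepness of its two sigmoidal response functions. When the sigmoids are smooth, their simulated all-to-all networks follow mean-field theory. When the sigmoids are sharper, the permutation symmetry breaks and the neurons separate into groups with different firing rates. They located the crossover by visual comparison of phase diagrams and summarized it by the criterion $g_C\gtrsim1$. For step functions they found irregular activity on sparse networks, but argued that it is not true chaos because the number of states is finite (Ref. [4], Fig. 8).

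In this manuscript we determine how far these two conclusions extend. We first prove a bound on phase separation that holds for every trajectory of every all-to-all network, and construct fixed points that approach it. This replaces the numerical criterion by an exact one. We then show that the second conclusion fails in general, by building networks of step function neurons with a chaotic rhythm.

The first proof is a small-gain argument in the sense of Ref. [5], which becomes sharp when the voltage is measured logarithmically. A comparable sharp threshold is known for the equilibria of consensus dynamics with one variable per agent [6].

The closest precedent for the second result is chaos in Glass networks [7–9], where the signs or logical functions of the couplings are chosen freely. Here all neurons and all synapses are identical, and only the graph is ours to choose. Our ring is a closed synfire chain [10], and we follow its pulse durations as in models of cardiac reentry [11]. The expansion argument is the standard one for Lozi maps [12], which are examples of robust chaos [13].

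The manuscript is arranged as follows. Section II defines the model. Section III gives the exact onset of phase separation, and section IV constructs the chaotic networks. Section V discusses the scope of the results. A stability calculation and the numerical estimates are in the appendices.

## II. The Feldman Del Negro model

We measure the somatic potential $V_i$ and dendritic calcium $C_i$ from their resting values. They obey

$$
\dot V_i=-\frac{V_i}{\tau_V}+\Delta V(C_i)\,h_i,\qquad
\dot C_i=-\frac{C_i}{\tau_C}+\Delta C\,h_i,\qquad
h_i=\sum_{j\to i}r(V_j).\tag{1}
$$

The sum runs over the neurons that synapse on $i$. There are no self-synapses or repeated synapses. With $\sigma(s)=1/(1+e^{-s})$, the response functions are

$$
\Delta V(C)=\Delta V_{\max}\,\sigma\!\left(\frac{C^*-C}{g_C}\right),\qquad
r(V)=r_b+(r_m-r_b)\,\sigma\!\left(\frac{V-V^*}{g_V}\right).
$$

The constants are positive and $r_m>r_b$. The step function limit is $g_V=g_C=0$.

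We apply our results to two parameter sets. Set S is that of Fig. 1 of Ref. [4]. Set P combines the measured values in Table I of that paper with the calcium parameters that its Table II lists for the physiological phase diagram, and replaces the sigmoids by steps. Both have $V^*=15$ mV, $C^*=5$, and $\tau_C=500$ ms.

| Set | $\tau_V$ | $r_m$ | $r_b$ | $\Delta C$ | $\Delta V_{\max}$ | $g_V$ | $g_C$ |
|---|---|---|---|---|---|---|---|
| S | 10 ms | 75 Hz | 5 Hz | 0.1 | varied | 5 mV | varied |
| P | 20 ms | 40 Hz | 0.1 Hz | 0.015 | 2.8 mV | 0 | 0 |

## III. Onset of symmetry breaking on all-to-all networks

In this section $g_V,g_C>0$. Define

$$
\kappa=\tau_C\Delta C,\qquad G(V)=Vr'(V),\qquad g^*=\kappa\max_{V>0}G(V).\tag{2}
$$

The largest difference in firing rate between two neurons whose voltages have ratio $e^z$ is

$$
\Phi(z)=\max_{V>0}\,[r(e^zV)-r(V)],\qquad z\ge0 .
$$

The function $G$ is strictly log-concave and vanishes at $0$ and $\infty$, so it has a single peak. For $z>0$ the maximum defining $\Phi$ is therefore attained at the unique pair $V_l(z)$, $V_h(z)=e^zV_l(z)$ with $G(V_l)=G(V_h)$. Call this common value $Q(z)$. It decreases strictly from $\max G$ to zero, and $\Phi'=Q$. Hence $\Phi$ is increasing, bounded, and strictly concave.

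Let $z_*$ be the largest root of

$$
g_Cz=\kappa\,\Phi(z).\tag{3}
$$

By concavity, $z_*=0$ exactly when $g_C\ge g^*$. Otherwise $z_*>0$ and

$$
\kappa\,Q(z_*)<g_C.\tag{4}
$$

**Theorem 1.** *Consider all-to-all networks of $N\ge2$ neurons.*

*(a) For every $N$, every $\Delta V_{\max}$, every initial condition, and all $i,j$,*

$$
\limsup_{t\to\infty}\left|\log\frac{V_i}{V_j}\right|\le z_*,\qquad
\limsup_{t\to\infty}|C_i-C_j|\le g_Cz_* .
$$

*In particular, if $g_C\ge g^*$, all neurons synchronize and every limit set consists of mean-field solutions.*

*(b) Let $g_C<g^*$, and let $1\le n_N\le N-1$ with $n_N/N\to\phi$. For all large $N$ there is a value of $\Delta V_{\max}$ giving a fixed point with $n_N$ neurons at one voltage and the rest at another. These voltages tend to $V_h=V_h(z_*)$ and $V_l=V_l(z_*)$ respectively, so neither bound in (a) can be lowered.*

*(c) These fixed points are linearly stable for large $N$ if*

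$$
Q(z_*)<\left(1+\frac{\tau_V}{\tau_C}\right)\big[\phi\,r(V_h)+(1-\phi)\,r(V_l)\big].\tag{5}
$$

### A. The bound on separation

Each $h_i$ lies between two positive constants, so $C_i$ is bounded. The drive $I_i=\Delta V(C_i)h_i$ then lies between positive constants, and eventually so does $V_i$. On the all-to-all network,

$$
h_j-h_i=r(V_i)-r(V_j).\tag{6}
$$

Put $z=\log(V_i/V_j)$ and $u=(C_j-C_i)/g_C$, and write $z_+=\max(z,0)$. The calcium equations give

$$
\tau_C\dot u\le-u+\frac{\kappa}{g_C}\Phi(z_+).\tag{7}
$$

Since $-1/g_C<(\log\Delta V)'<0$, we have $\Delta V(C_i)/\Delta V(C_j)\le e^{u_+}$. If $z\ge0$, Eq. (6) also gives $h_i\le h_j$. The leak terms cancel in $\dot z$, and so

$$
\dot z=\frac{I_j}{V_j}\left(\frac{I_i}{I_j}e^{-z}-1\right)\le\frac{I_j}{V_j}\left(e^{u_+-z}-1\right)\qquad\text{when }z\ge0.\tag{8}
$$

Let $\bar z=\limsup z_+$ and $\bar u=\limsup u_+$. At late times, Eq. (8) forces $z$ to decrease at a rate bounded away from zero whenever it exceeds $\bar u$ by a fixed amount. Thus $\bar z\le\bar u$. Equation (7) gives $\bar u\le\kappa\Phi(\bar z)/g_C$. Together these imply $g_C\bar z\le\kappa\Phi(\bar z)$, so $\bar z\le z_*$, and then $\bar u\le z_*$. Exchanging $i$ and $j$ proves (a).

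### B. Separated states that approach the bound

For $z$ near $z_*$, place $n_N$ neurons at $V_h(z)$ and the others at $V_l(z)$. Their inputs $h_h$ and $h_l$ are of order $N$, and $h_l-h_h=\Phi(z)$. A fixed point requires $C_i=\kappa h_i$ and

$$
V_i=\tau_V\Delta V_{\max}\,e^{H(h_i)},\qquad H(h)=\log\left[h\,\sigma\!\left(\frac{C^*-\kappa h}{g_C}\right)\right].
$$

For $h$ of order $N$ we have $H'=-\kappa/g_C+O(1/N)$. The ratio of the two voltage equations is therefore

$$
z=H(h_h)-H(h_l)=\frac{\kappa}{g_C}\Phi(z)+O(1/N).
$$

By Eq. (4), $\kappa\Phi(z)/g_C-z$ changes sign at $z_*$. The intermediate value theorem gives a solution $z_N\to z_*$. We choose $\Delta V_{\max}$ to satisfy the remaining voltage equation, which proves (b). This value grows exponentially with $N$. Part (c) is proved in Appendix A.

For set S we have $\kappa=0.05$ s and $G=70(s+3)\sigma'(s)$ Hz, where $s=(V-V^*)/g_V$. The peak occurs where $(s+3)\tanh(s/2)=1$, which gives $0.57<s<0.58$. Its height is $17.5\,[s+3-(s+3)^{-1}]$ Hz, so

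$$
2.87<g^*<2.89 .
$$

Figure 1A of Ref. [4] uses $g_C=3$. The synchronization seen there thus holds for every size, excitability, and initial condition.

Conversely, suppose that $g_C\le2.75$. Equation (4) gives $Q(z_*)<55$ Hz, while $G(20\text{ mV})>55$ Hz. Hence $V_h>20$ mV and $r(V_h)>56$ Hz. Condition (5) then holds for $\phi$ near one, and the separated states are stable.

### C. Sparse networks that synchronize

The proof of (a) is unchanged if Eq. (6) holds only up to a term that tends to zero. This extends it to some arbitrarily large networks of fixed degree $d\ge2$, the Kautz graphs [14]. Label the neurons by words of length $\ell$ in $d+1$ letters, with adjacent letters distinct. The inputs of $\alpha_1\cdots\alpha_\ell$ are the $d$ words $\alpha_2\cdots\alpha_\ell\alpha$.

By Eq. (1), two neurons synchronize whenever $h_i-h_j\to0$. If two words differ only in their first $k<\ell$ letters, their inputs can be paired so as to differ only in their first $k-1$ letters. By induction, all words with the same last letter synchronize. Words with different last letters then satisfy Eq. (6) asymptotically. For $g_C\ge g^*$, every trajectory on these sparse networks therefore synchronizes.

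## IV. Step function limit: Chaos on ring networks

Step function neurons are described by four dimensionless numbers,

$$
a=\frac{V^*}{\tau_V\Delta V_{\max}(r_m-r_b)},\qquad
\theta=\frac{C^*}{\tau_C\Delta C\,(r_m-r_b)},\qquad
\eta=\frac{r_b}{r_m-r_b},\qquad \tau=\frac{\tau_C}{\tau_V}.
$$

Apart from basal firing, $a$ active inputs are needed to excite a neuron and $\theta$ to desensitize it.

We say that a network has a *chaotic rhythm* if it has a compact invariant set $\mathcal A$ with the following three properties. Here $w_n$ is the duration of the $n$th burst of a reference neuron, and $x_n$ is a fixed increasing affine function of $e^{w_n/\tau_C}$.

1. $\mathcal A$ attracts an open neighborhood of itself in $\mathbb R^{2N}$. On $\mathcal A$ every neuron bursts once per cycle, and
$$
\big|x_{n+1}-1-\min(\mu x_n,-\nu x_n)\big|\le0.04
$$
for constants with $|\mu-1.2|\le0.01$ and $|\nu-3|\le0.05$.

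2. Every trajectory in $\mathcal A$ has perturbations of initial size $O(\varepsilon)$ such that
$$
\liminf_{\varepsilon\downarrow0}\frac{|x_n(\varepsilon)-x_n|}{\varepsilon}\ge1.14^{\,n}\quad\text{for all }n.
$$
Moreover, $\sup_n|x_n(\varepsilon)-x_n|\ge0.45$ for some arbitrarily small $\varepsilon$. In particular, $\mathcal A$ contains no stable periodic orbit.

3. Call a burst short if $x_n\le-0.05$ and long if $x_n\ge0.05$. Every sequence of short and long bursts with no two consecutive short ones occurs in $\mathcal A$. The topological entropy is thus at least $\log\frac{1+\sqrt5}{2}$ per cycle.

**Theorem 2.** *Let $g_V=g_C=0$.*

*(a) There is a strongly connected network of 4831 neurons that has a chaotic rhythm for set P and for all sufficiently close values of $a,\theta,\eta,\tau$.*

*(b) Fix $a>7$ and a noninteger $\theta>2a+5$. If $r_b/r_m$ and $\tau_V/\tau_C$ are sufficiently small, some strongly connected network has a chaotic rhythm.*

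The mechanism is a pulse that lengthens as it travels around a ring. A shortcut delivers an early, subthreshold copy of the pulse to one layer, which we call the gate. A longer pulse deposits more calcium there, and the gate then cuts it off sooner.

### A. The ring

From now on time is measured in units of $\tau_V$. Consider a neuron with $k$ inputs, of which $n(t)$ are active. Rescale its voltage and calcium as in the definitions of $a$ and $\theta$, and subtract the basal contribution $k\eta$ from each. The resulting variables obey

$$
\tau\dot c=-c+n,\qquad
\dot v=\begin{cases}-v+n,& c<\theta-k\eta,\\ -v-k\eta,& c>\theta-k\eta.\end{cases}\tag{9}
$$

The neuron is active when $v>a_k=a-k\eta$.

The ring has layers $0,\dots,L-1$, and layer $L$ means layer $0$. Each neuron receives input from the whole preceding layer. Gate neurons have $K$ such inputs, and also receive input from $B$ fixed neurons of layer $0$. With $b=(K+B)\eta$ and $m=K+b-\theta$, we require

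$$
B<a-b<K,\qquad 0<m<1 .
$$

The calcium threshold of the gate is then $K-m$. All other layers are *relays*, whose in-degree $k$ satisfies $0<a_k<k<\theta-k\eta$. A relay whose calcium starts below threshold stays sensitive forever.

Define the on and off delays of a relay and of the gate by

$$
p_k=\log\frac{k}{k-a_k},\quad q_k=\log\frac{k}{a_k},\qquad
p_g=\log\frac{K}{K+B-a+b},\quad q_g=\log\frac{K}{a-b}.
$$

Let $S_j$ be the sum of the on delays of layers $1,\dots,j$, and put $P=S_L$. Let $T$ and $T'$ be the total on and off delays from layer $1$ through the layer just before the gate. Let $D$ be the sum of $q-p$ around the ring.

### B. The lap map

Until subsection D, all neurons in a layer have the same state. A lap begins at $t=0$, when layer $0$ starts a burst of duration $w$. The gate then has calcium $c_0\in[0,1]$.

Just before its next input arrives, layer $j$ has a voltage tail left from its previous burst. We write it as $\epsilon_je^{-t}$, with $\epsilon_j=\xi_je^{S_{j-1}-P/2}$. The tail of layer $L$ is fixed by $w$. The lap is therefore determined by the *record* consisting of $w$, $c_0$, and $\xi=(\xi_1,\dots,\xi_{L-1})$.

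If a relay receives input during $[s,f]$, Eq. (9) shows that it is active during $[s',f']$, where

$$
s'=s+p_k+\log\!\left(1-\frac{\epsilon_je^{-s}}{k}\right),\qquad
f'=f+q_k+\log\!\left(1-e^{s-f}+\frac{\epsilon_je^{-f}}{k}\right).\tag{10}
$$

It leaves the new tail $a_ke^{f'-t}$. The logarithms in Eq. (10) are exponentially small. We omit such *small terms* from the formulas in this subsection. Appendix B bounds their values and Lipschitz constants, and verifies the order of events used below.

The gate receives $B$ active inputs during $[0,w]$ and $K$ during $[T,t_e]$, where $t_e=w+T'$. It turns on at $T+p_g<w$. For $w\le t\le t_e$ its calcium is

$$
c(t)=K-e^{-t/\tau}\left[Ke^{T/\tau}+B-BX-c_0\right],\qquad X=e^{w/\tau}.
$$

This expression reaches threshold at the time $t_c>w$ given by

$$
m\,e^{t_c/\tau}=Ke^{T/\tau}+B-BX-c_0.\tag{11}
$$

There is no earlier crossing, since $c\le B$ on $[0,T]$ and $c$ increases on $[T,w]$. The drive therefore stops at $t_*=\min(t_c,t_e)$. At that time $v=K$, up to a small term of size at most $(B+1)e^{w-t_*}$.

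If $t_c\ge t_e$, the gate turns off at $t_*+q_g$. Otherwise it is insensitive from $t_c$ until

$$
t_r=t_e+\tau\log\frac{K-me^{-(t_e-t_c)/\tau}}{K-m}.
$$

During this interval it also loses its basal drive. Integrating Eq. (9), we find that it turns off at $t_*+q_g-\psi$, where

$$
\psi=-\log\left[1-\frac bK(e^\lambda-1)\right],\qquad \lambda=\min\left(t_r-t_c,\ \log\frac{K+b}{a}\right).
$$

Set $\psi=0$ when $t_c\ge t_e$. Then $\psi$ is a continuous function of $t_e-t_c$. Both $\psi$ and $d\psi/d\lambda$ lie between $0$ and $b/(a-b)$, and $t_r-t_c$ has slope at most $K/(K-m)$. The value and slope of $\psi$ are thus bounded by

$$
\rho=\frac{b}{a-b}\,\frac{K}{K-m}.
$$

Following the pulse back to layer $0$ gives the next record,

$$
w'=t_*-T'+D-\psi,\qquad
c_0'=e^{-P/\tau}\left[c_0+B(X-1)+K\big(e^{T'/\tau}X-e^{T/\tau}\big)\right].\tag{12}
$$

Introduce the constants

$$
\mu=e^{D/\tau},\qquad \nu=\frac{\mu B}{m\,e^{T'/\tau}},\qquad X_0=\frac{Ke^{T/\tau}+B}{B+m\,e^{T'/\tau}},
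$$

and the coordinates

$$
x=\frac{X-X_0}{(\mu-1)X_0},\qquad y=\frac{c_0}{B(\mu-1)X_0}.
$$

By Eq. (11), $\tilde X=e^{(t_c-T')/\tau}$ equals $X_0-(\nu/\mu)(X-X_0+c_0/B)$. Equation (12) says that $X'=\mu\min(X,\tilde X)e^{-\psi/\tau}$. The lap map $F(x,y,\xi)=(x',y',\xi')$ therefore satisfies

$$
x'=1+\min\big(\mu x,\,-\nu(x+y)\big)+\mathcal E,\qquad
\mathcal E=\frac{\mu\min(X,\tilde X)}{(\mu-1)X_0}\left(e^{-\psi/\tau}-1\right).\tag{13}
$$

Using $\min(X,\tilde X)\le X_0$ and $t_e-t_c=\tau\log(X/\tilde X)$, we obtain

$$
|\mathcal E|\le\frac{\mu\rho}{(\mu-1)\tau},\qquad
|d\mathcal E|\le\rho\left(1+\frac1\tau\right)\big(\mu|dx|+\nu|dx+dy|\big).\tag{14}
$$

We study $F$ on the box

$$
\Omega=[-2.3,\,1.05]\times[0,y_0]\times[-1,1]^{L-1},\qquad 0<y_0\le0.01 .
$$

For each part of Theorem 2, Appendix B gives a ring whose exact lap map, with all small terms restored, has the following properties. Here $\delta$ denotes a difference between two points of $\Omega$.

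- **(H1)** $|\mu-1.2|\le0.01$ and $|\nu-3|\le0.05$.
- **(H2)** $|\mathcal E|\le0.003$ and $|\delta\mathcal E|\le0.04\,(|\delta x|+|\delta y|+\|\delta\xi\|_\infty)$.
- **(H3)** $0<y'<y_0$ and $\|\xi'\|_\infty<1$, and $(y',\xi')$ has Lipschitz constant at most $0.005$ in the maximum norm.

### C. Chaos of the lap map

*Trapping.* Equation (13), with (H1) and (H2), gives $-2.24<x'\le1.003$. By (H3), $F$ maps $\Omega$ into its interior. Since $\nu y+|\mathcal E|<0.04$, the tent map estimate in property 1 also follows.

*Expansion.* Call a curve in $\Omega$ admissible if it is the graph of a $0.01$-Lipschitz function from an interval of $x$ to $(y,\xi)$. Its width is the length of that interval. The fold $\mu x+\nu(x+y)=0$ lies in $-0.01\le x\le0$ and meets an admissible curve at most once. For two points of such a curve on the same side of the fold, Eq. (13) gives

$$
|\delta x'|\ge1.14\,|\delta x|\ \text{ on the left},\qquad |\delta x'|\ge2.8\,|\delta x|\ \text{ on the right}.\tag{15}
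$$

By (H3), each side of the curve is mapped onto an admissible curve.

Take a segment in the $x$ direction that starts at an interior point of $\Omega$. For any $n$, a short enough initial piece of it is not folded during $n$ iterations. Its width is multiplied by at least $1.14^n$.

*Sensitive dependence.* If an admissible curve is not cut by the fold, its width grows by a factor of at least $1.14$. If it is cut, keep the wider part. The image of that part has at least $0.57$ times the original width, and has an endpoint with $x>0.98$. Either this image meets the fold, and so has width above $0.9$, or it lies to the right of the fold. In the second case the next image has more than $1.5$ times the original width.

Widths are bounded, so every admissible curve eventually has an image of width above $0.9$. Some point of it then differs in $x$ by at least $0.45$ from any given reference orbit.

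*Entropy.* Let $J_s=[-1,-0.05]$ and $J_l=[0.05,0.8]$. By Eq. (13), an admissible curve over $J_s$ is mapped onto one that spans $[-0.18,0.93]$, which contains $J_l$. A curve over $J_l$ is mapped onto one that spans $[-1.35,0.81]$, which contains both intervals.

Nested subcurves now give an orbit with any itinerary that never visits $J_s$ twice in a row. Prefixing arbitrarily many visits to $J_l$ and taking a limit gives a two-sided orbit with that forward itinerary. The allowed itineraries are counted by the Fibonacci numbers, which gives the entropy bound.

### D. Return to the full network

We have computed the exact response of each layer to its input. Every orbit of $F$ therefore gives a solution of the network from the end of its first lap onward. The relay calcium, which affects nothing else, may start at any value below threshold.

Let $\mathcal A$ be the union of the trajectories given by two-sided orbits in $\Omega$, with each relay's calcium taken to be the unique bounded solution. This set is compact and invariant. The voltages and gate calcium at the start of a lap are Lipschitz functions of the preceding record. Shifting $x$ in that record by $\varepsilon$ thus perturbs the state by $O(\varepsilon)$. Properties 2 and 3 follow from subsection C.

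It remains to show that $\mathcal A$ attracts nearby states in which the neurons of a layer differ. Two such neurons have identical inputs, so their calcium difference decays as $e^{-t/\tau}$. In a relay their voltage difference decays as $e^{-t}$.

In the gate, the voltage difference is driven only while one neuron is sensitive and the other is not. Since $K-m$ is not an integer, calcium near threshold moves at a speed bounded below. It changes direction there only when an input switches. The time per lap during which the sensitivities differ is therefore at most a constant times the calcium difference. As long as the pulse circulates, differences within layers stay of the order of their initial size and tend to zero.

The switching times in a lap depend continuously on the data of the individual neurons. Indeed, all voltage crossings are transversal, and the gate's calcium spends only a short time near threshold. In a nearly synchronous lap, the record formed from one neuron per layer thus evolves by $F$, with an error that tends to zero with the differences within layers.

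Now $F(\Omega)$ is a compact subset of the interior of $\Omega$. By induction, a trajectory that starts close enough to $\mathcal A$ keeps circulating, its records stay in $\Omega$, and the errors tend to zero. Every limit point of its records lies on a two-sided orbit of $F$, so the trajectory approaches $\mathcal A$. This gives property 1 and completes the proof of Theorem 2.

## V. Discussion

Equation (2) gives an exact counterpart of the boundary drawn by eye in Fig. 14 of Ref. [4]. It does not involve the calcium threshold or the membrane time constant. Below it, the greatest possible separation grows as $z_*\propto(g^*-g_C)^{1/2}$, because the peak of $G$ is quadratic. As $g_V\to0$ we have $g^*\sim\kappa V^*(r_m-r_b)/4g_V$, so no condition on $g_C$ alone can guarantee mean-field behavior.

The threshold is sharp when all sizes and excitabilities are allowed. Our separated states use very large excitabilities, so they do not conflict with the lower apparent threshold found for $N\le20$ and $\Delta V_{\max}\le100$ mV. The exact threshold in such a bounded window remains open.

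In the step function limit the firing pattern takes finitely many values, but the switching times are continuous variables that calcium can amplify. In the network of Theorem 2(a), bursts begin almost periodically, every 4.93 s, while their durations vary chaotically within the range 1.10–1.52 s. If we add enough copies of the neurons of layer $0$, with no outputs, the network-averaged voltage crosses $V^*$ in every cycle. A rhythm that looks metronomic in its timing can therefore be chaotic in its burst durations, and a plot of each duration against the preceding one would reveal this.

These networks are designed, and they also have a stable quiescent state. We have not shown that the irregular activity seen on Erdős–Rényi networks in Ref. [4] is chaotic. Our example shows that the finiteness of the set of firing states does not rule this out.

## Appendix A: Stability of the separated fixed points

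Linearize Eq. (1) about a fixed point from section III B, using $\zeta_i=\delta V_i/V_i$ and $\gamma_i=\delta C_i/g_C$. Both groups have $G(V_i)=Q$, where $Q=Q(z_N)$. With $\sigma_i=\sigma((C^*-C_i)/g_C)$, we find

$$
\tau_V\dot\zeta_i=-\zeta_i-(1-\sigma_i)\gamma_i+\frac{Q}{h_i}\sum_{j\ne i}\zeta_j,\qquad
\tau_C\dot\gamma_i=-\gamma_i+\Gamma\sum_{j\ne i}\zeta_j .
$$

Here $\Gamma=\kappa Q/g_C$ tends to a limit in $(0,1)$ by Eq. (4).

First replace $\sigma_i$ by $0$ and $h_i$ by $R=\sum_jr(V_j)$. The system then splits into modes of zero sum and a uniform mode, with matrices

$$
\begin{pmatrix}-\dfrac{1+Q/R}{\tau_V}&-\dfrac1{\tau_V}\\[2mm]-\dfrac{\Gamma}{\tau_C}&-\dfrac1{\tau_C}\end{pmatrix},\qquad
\begin{pmatrix}\dfrac{(N-1)Q/R-1}{\tau_V}&-\dfrac1{\tau_V}\\[2mm]\dfrac{(N-1)\Gamma}{\tau_C}&-\dfrac1{\tau_C}\end{pmatrix}.
$$

The first converges to a matrix with negative trace and positive determinant. The trace of the second has a negative limit by Eq. (5).

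Divide the uniform component of $\gamma$ by $[(N-1)\Gamma\tau_V/\tau_C]^{1/2}$. The second matrix becomes an antisymmetric matrix of order $\sqrt N$ plus a bounded diagonal one. Its eigenvectors are asymptotically orthogonal, and its eigenvalues have real part equal to half the trace. In these coordinates the simplified system decays exponentially, with rate and prefactor independent of $N$.

Finally, $\sigma_i$ is exponentially small in $N$, and $1/h_i-1/R=O(N^{-2})$. The omitted terms thus have operator norm $O(1/N)$ in the same coordinates. Exponential decay persists for large $N$ by Grönwall's inequality, which proves Theorem 1(c).

## Appendix B: Estimates for the ring networks

### 1. Physiological parameters

Set P has $a=6.71321$, $\theta=16.70844$, $\eta=1/399$, and $\tau=25$. Take $L=359$ layers with the following sizes.

| Layers | 0–65 | 66 | 67–226 | 227–358 |
|---|---|---|---|---|
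| Neurons per layer | 13 | 17 | 14 | 13 |

There are 4831 neurons in total. Layer 67 is the gate, with $K=17$ and $B=5$. Then $b=0.05514$ and $m=0.34670$, and the delays are as follows.

| Layer type | Number of layers | $p$ | $q$ |
|---|---|---|---|
| Relay, $k=13$ | 198 | 0.72133 | 0.66574 |
| Relay, $k=14$ | 160 | 0.64819 | 0.74022 |
| Gate | 1 | 0.10262 | 0.93738 |

These give

$$
T=47.608,\qquad T'=43.939,\qquad P=246.64,\qquad D=4.552,
$$

$$
\mu=1.1997,\qquad \nu=2.984,\qquad X_0=16.997,\qquad \rho<0.0085 .
$$

Thus (H1) holds. Take $y_0=0.01$. On $\Omega$ we have $c_0<0.17$, $9.18<X<20.57$, and $\tilde X>8.04$. Hence

$$
55<w<76,\qquad 96<t_*<115,\qquad t_r<121,
$$

and every burst in the lap lasts between 49 and 83 time units. This verifies the order of events, with $t_*-w>20$.

Without the small terms, every switching time has Lipschitz constant below 60 on $\Omega$. Equation (14) gives $|\mathcal E|<0.0021$ and a coefficient below $0.038$ in (H2). Equation (12) gives $0.002<y'<0.007$, with Lipschitz constant below $0.002$.

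We now restore the small terms. Each logarithm in Eq. (10), and each of its derivatives in $s$, $f$, and $\xi_j$, is below $e^{-48}$ in absolute value. The gate's output times depend on its input times with Lipschitz constant below 20. Summed around the ring, these terms change the switching times and their Lipschitz constants by less than $10^{-12}$.

The gate's own tail is below $e^{-75}$ at $t=0$, and $|v(t_*)-K|<6e^{-20}$. These change the switching times and their Lipschitz constants by less than $10^{-6}$.

The new tails satisfy $|\xi_j'|\le7e^{84-123}$ for relays and $|\xi_j'|\le18e^{121-47-123}$ for the gate. Their Lipschitz constants are below $10^{-12}$.

Thus (H2) and (H3) hold. All the estimates have strict margins and depend continuously on $a,\theta,\eta,\tau$, so they also hold for nearby values.

### 2. General parameters

Fix $a>7$ and a noninteger $\theta>2a+5$, and let $\eta\to0$ and $\tau\to\infty$. Take $B=7$ and $K=\lceil\theta\rceil\ge20$. Then $m$ tends to a limit in $(0,1)$.

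Use relays of in-degree $\lceil2a\rceil-1$ and $\lfloor2a\rfloor+1$. Since $q_k-p_k$ has the sign of $k-2a_k$, the first kind shortens a pulse and the second lengthens it. Before the gate, mix the two kinds so that the running sum of $q-p$ stays bounded, and stop when $T=\tau\log(2.8/m)+O(1)$. After the gate, use lengthening relays until $D=\tau\log1.2+O(1)$. Then continue with a balanced mixture until $P=\tau^2+O(1)$.

With this choice $\mu\to1.2$ and $\nu\to3$, which gives (H1). Also, $X_0$ converges, and the limit of $X_0e^{-T/\tau}$ exceeds $K/9.8>2$. Fix $y_0$ small enough that $c_0\le1$. In the limit, on $\Omega$,

$$
0.54\le X/X_0\le1.21,\qquad \tilde X/X_0\ge0.47 .
$$

Both $e^{(w-T)/\tau}$ and $e^{(t_*-w)/\tau}$ therefore eventually exceed $1.05$. The events occur in the required order, and $t_*-w$ and all burst durations are of order $\tau$.

There are $O(\tau^2)$ layers. The accumulated small terms, the new values $y'$ and $\xi'$, and all their Lipschitz constants are hence bounded by a polynomial in $\tau$ times a decaying exponential. We have $y'>0$ by Eq. (12), and $\rho=O(\eta)$ in Eq. (14). This proves (H2) and (H3).
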